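\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Ei}{Ei}

\begin{document}

\title{An Elementary Proof of the Capacity Bounds for 3D Vertically-Drifted
First Arrival Position Channels under a Covariance Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lo, Lee and Hsieh gave closed-form lower and upper bounds on the capacity of
the three-dimensional first arrival position channel, for a nonzero vertical
drift toward the receiver and a positive definite covariance constraint. We
give a short, self-contained proof of the same bounds, including the strict
positivity of the lower one. The noise density is a multiple of a derivative
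of $e^{-r}/r$. Viewed as a radial derivative, it gives a tail formula from
which the covariance and the entropy are read off. Viewed as a derivative in
the transmission distance, it gives the convolution property. The proof needs
no Bessel integral, no tabulated transform, no hitting-time law and no
inequality for the exponential integral.
\end{abstract}

\section{Introduction}

In diffusion-based molecular communication (MC), a message is encoded in the
way molecules are released into a fluid \cite{farsad}. An absorbing receiver
can record when a molecule first reaches it, or where. The former choice leads
to the first arrival time channel, whose noise under drift is inverse Gaussian
\cite{srinivas}. The latter leads to the first arrival position (FAP) channel
\cite{lee2016,pandey},
\begin{equation}
  \bs Y=\bs X+\bs N,
  \label{eq:channel}
\end{equation}
in which the release point $\bs X$ is displaced by an independent noise
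$\bs N$.

We consider the three-dimensional (3D) vertically-drifted FAP (VDFAP) channel,
where the receiver is a plane and the fluid flows straight toward it. For a
$2\times2$ matrix $\Sigma\succ0$, its capacity is
\begin{equation}
  C=\sup_{\E[\bs X\bs X^\tsp]\preceq\Sigma} I(\bs X;\bs Y),
  \label{eq:capacity}
\end{equation}
where $\preceq$ is the positive semidefinite order. The main result of Lo, Lee
and Hsieh \cite{source} is a pair of closed-form bounds on $C$, restated below
as \eqref{eq:lower} and \eqref{eq:upper}. Their lower bound takes the input
from the same family as the noise, and their upper bound compares the output
with a Gaussian. We keep these two choices. Most of the work in \cite{source}
lies in three supporting calculations, and we replace all three.
\begin{enumerate}
\item \emph{Moments and convolution.} In \cite[App.~A]{source}, the
characteristic function (CF) of the noise is assembled from those of the
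Student and multivariate Cauchy laws, and its Hessian then gives the
covariance. Here the covariance comes from $\int e^{-r}\diff r$, and the CF
from the equation $\psi''=k^2\psi$.
\item \emph{Entropy.} In \cite[App.~B]{source}, the entropy rests on a formula,
stated without derivation, for an integral containing a Bessel function and its
logarithm. Here we integrate against the tail of the noise, which removes the
logarithm from the integrand.
\item \emph{Positivity.} In \cite[App.~C]{source}, the entropy formula is
differentiated and then estimated with two rational bounds on the exponential
integral. Here it is enough to note that the input and output are correlated.
\end{enumerate}

The journal paper \cite{journal} follows the plan of \cite{source} under a
second-moment constraint. The closest later work is by Lee \cite{scaling}, who
writes the noise as a Gaussian variance mixture and identifies it with the
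normal inverse Gaussian \cite{nig} and relativistic Cauchy \cite{bmr} laws.
This settles item~1 in every dimension, given the Brownian hitting-time density,
its Laplace transform and an integral representation of the Bessel function.
Our argument is confined to 3D and uses none of these. For the closed-form
entropy, \cite{scaling} refers back to \cite{journal}. Its own explicit lower
bounds are negative at low power, so they do not imply \eqref{eq:lower}.

Several of our ingredients are known. The FAP density is expressed as a normal
derivative of a Green's function in \cite[Sec.~III]{journal}. The tail formula
\eqref{eq:tail} is, in other notation, Huxley's current-ratio formula for the
lateral diffusion of electrons in a gas (see \cite{crompton} for a review of
that theory), and its case $s=1$ is used for numerical quadrature in
\cite[App.~A]{rings}. Taking a Fourier transform along the boundary, as in
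Section~\ref{sec:stable}, is the textbook way to treat the Poisson kernel of a
half-space. Our contribution is the short proof obtained by combining them.

Section~\ref{sec:model} describes and normalizes the channel.
Section~\ref{sec:noise} derives the properties of the noise,
Section~\ref{sec:bounds} proves the bounds, and Section~\ref{sec:conc}
concludes. The Appendix writes the bounds in the notation of \cite{source}.

\section{System Model}
\label{sec:model}

The transmitter and the receiver are parallel planes in $\R^3$, a distance
$\lambda>0$ apart. The drift is perpendicular to them, and its velocity divided
by twice the diffusion coefficient is $u<0$, the sign indicating motion toward
the receiver. The noise law $\mathrm{VDFAP}^{(2)}(u,\lambda)$ is defined by the
density
\begin{equation}
  f_{\bs N}(\bs n)=\frac{\lambda}{2\pi}\,
  \frac{1+|u|\rho}{\rho^3}\,e^{-|u|(\rho-\lambda)},
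  \quad \bs n\in\R^2,
  \label{eq:density}
\end{equation}
where $\rho=\sqrt{\|\bs n\|^2+\lambda^2}$. This is the definition in
\cite{source}, with $K_{3/2}(z)=\sqrt{\pi/2}\,(1+z)z^{-3/2}e^{-z}$ written out.

Multiplying \eqref{eq:channel} by $|u|$ preserves mutual information and turns
the constraint into $\E[\bs X\bs X^\tsp]\preceq u^2\Sigma$. We work in these
units from now on. The noise then depends only on $s=\lambda|u|$, and we call
it $\bs N_s$. With $r=\sqrt{\|\bs n\|^2+s^2}$, its density is
\begin{equation}
  f_s(\bs n)=\frac{s\,(1+r)}{2\pi r^3}\,e^{s-r}.
  \label{eq:fs}
\end{equation}
Put $G(r)=e^{-r}/r$. Since $G'(r)=-(1+r)e^{-r}/r^2$ and
$\partial r/\partial s=s/r$, we have
\begin{equation}
  f_s(\bs n)=-\frac{se^s}{2\pi r}\,G'(r)
  =-\frac{e^s}{2\pi}\,\frac{\partial}{\partial s}G(r).
  \label{eq:key}
\end{equation}

All logarithms are natural, $h(\cdot)$ is differential entropy, and
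$\Ei(-x)=-\int_x^\infty G(r)\diff r$ for $x>0$ is the exponential integral.

\section{Properties of the VDFAP Distribution}
\label{sec:noise}

Let $R=\sqrt{\|\bs N_s\|^2+s^2}$ be the distance from the release point to the
arrival point. For radial integrands,
$\mathrm{d}\bs n=2\pi\|\bs n\|\diff\|\bs n\|=2\pi r\diff r$. By the first form
of \eqref{eq:key}, $R$ therefore has density $-se^sG'$ on $[s,\infty)$, and
\begin{equation}
  \Pr(R>r)=se^sG(r),\qquad r\ge s.
  \label{eq:tail}
\end{equation}
If $\varphi$ is increasing and continuously differentiable on $[s,\infty)$,
then Tonelli's theorem, applied to
$\varphi(R)-\varphi(s)=\int_s^R\varphi'(r)\diff r$, gives
\begin{equation}
  \E[\varphi(R)]=\varphi(s)
  +se^s\int_s^\infty\frac{\varphi'(r)}{r}\,e^{-r}\diff r.
  \label{eq:mean}
\end{equation}

\subsection{Mean Vector and Covariance Matrix}

Taking $\varphi(r)=r^2-s^2$ in \eqref{eq:mean} gives $\E\|\bs N_s\|^2=2s$. By
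rotational symmetry,
\begin{equation}
  \E[\bs N_s]=\bs 0,\qquad \E[\bs N_s\bs N_s^\tsp]=s\,\mathbb I_2,
  \label{eq:cov}
\end{equation}
where $\mathbb I_2$ is the identity matrix.

\subsection{Differential Entropy}

For every $s>0$,
\begin{equation}
  h(\bs N_s)=\log(2\pi e^3)+h_0(s),
  \label{eq:entropy}
\end{equation}
where, as in \cite{source},
\begin{align}
  h_0(s)&=2\log s-\log(1+s)-g(s),\label{eq:h0}\\
  g(s)&=se^s\bigl(e\Ei(-1-s)-3\Ei(-s)\bigr).\label{eq:g}
\end{align}

\begin{proof}
By \eqref{eq:fs}, $-\log f_s(\bs n)=\varphi(r)$ with
\[
  \varphi(r)=\log\frac{2\pi r^3}{s(1+r)}+r-s,\qquad
  \varphi'(r)=\frac3r+\frac r{1+r}.
\]
As $\varphi'>0$, formula \eqref{eq:mean} applies:
\[
  h(\bs N_s)=\log\frac{2\pi s^2}{1+s}
  +se^s\int_s^\infty\Bigl(\frac3{r^2}+\frac1{1+r}\Bigr)e^{-r}\diff r.
\]
An integration by parts and a shift by $1$ give, respectively,
\begin{align*}
  \int_s^\infty\frac{e^{-r}}{r^2}\diff r&=\frac{e^{-s}}s+\Ei(-s),\\
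  \int_s^\infty\frac{e^{-r}}{1+r}\diff r&=-e\Ei(-1-s).
\end{align*}
Substituting these proves \eqref{eq:entropy}.
\end{proof}

\subsection{The Weak Stability Property}
\label{sec:stable}

For all $s,t>0$,
\begin{equation}
  f_s*f_t=f_{s+t}.
  \label{eq:conv}
\end{equation}

\begin{proof}
Regard $(\bs n,s)$ as a point of $\R^3$, at distance $r$ from the origin. The
Laplacian of the radial function $G$ is $(rG)''/r=G$. The Laplacian commutes
with $\partial_s$, so by the second form of \eqref{eq:key} the function
$p(\bs n,s)=e^{-s}f_s(\bs n)$ satisfies
\begin{equation}
  \partial_s^2p+\Delta_{\bs n}p=p,\qquad s>0.
  \label{eq:pde}
\end{equation}
Fix $\bs\omega\in\R^2$, put $k=\sqrt{1+\|\bs\omega\|^2}$, and let
\[
  \psi(s)=\int_{\R^2}p(\bs n,s)\,e^{i\bs\omega^\tsp\bs n}\diff\bs n
  =e^{-s}\,\E\bigl[e^{i\bs\omega^\tsp\bs N_s}\bigr].
\]
The function $p$ and each of its derivatives is $e^{-r}$ times a polynomial in
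$\bs n$, $s$ and $1/r$, and so decays exponentially in $\bs n$, locally
uniformly in $s>0$. We may thus differentiate under the integral and integrate
by parts, and \eqref{eq:pde} becomes
\[
  \psi''=k^2\psi,\qquad\text{so}\qquad \psi(s)=Ae^{-ks}+Be^{ks}.
\]
Since $|\psi|\le1$, we have $B=0$. Since $\bs N_s\to\bs0$ in mean square as
$s\to0$ by \eqref{eq:cov}, we have $A=1$. Hence the CF of $\bs N_s$ is
$e^{-(k-1)s}$. Both sides of \eqref{eq:conv} then have the CF
$e^{-(k-1)(s+t)}$, and so they are equal.
\end{proof}

\section{Capacity Bounds for the 3D VDFAP Channel}
\label{sec:bounds}

Fix any $u<0$, $\lambda>0$ and $\Sigma\succ0$. Let $\sigma_{\min}$ be the
smallest eigenvalue of $\Sigma$, and set
\begin{equation}
  s=\lambda|u|,\qquad t=u^2\sigma_{\min}.
  \label{eq:st}
\end{equation}
For every admissible input, $\bs Y=\bs X+\bs N_s$ has finite second moments and
a density bounded by $\max f_s$. Thus $h(\bs Y)$ is finite and
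\begin{equation}
  I(\bs X;\bs Y)=h(\bs Y)-h(\bs N_s).
  \label{eq:mi}
\end{equation}
We use two textbook facts \cite[Ch.~8]{cover}. First, $I(\bs X;\bs Y)>0$ unless
$\bs X$ and $\bs Y$ are independent. Second, if $\bs Y$ has a density on $\R^2$
and $\E[\bs Y\bs Y^\tsp]\preceq M$, then
\begin{equation}
  h(\bs Y)\le\log(2\pi e)+\tfrac12\log\det M.
  \label{eq:maxent}
\end{equation}

\subsection{Lower Bound}

The capacity \eqref{eq:capacity} satisfies
\begin{equation}
  C\ \ge\ h_0(s+t)-h_0(s)\ >\ 0.
  \label{eq:lower}
\end{equation}

\begin{proof}
Let $\bs X$ have density $f_t$. It is admissible, because
$\E[\bs X\bs X^\tsp]=t\,\mathbb I_2\preceq u^2\Sigma$ by \eqref{eq:cov}. By
\eqref{eq:conv}, the output has density $f_{s+t}$, so \eqref{eq:mi} and
\eqref{eq:entropy} give
\[
  C\ge I(\bs X;\bs Y)=h_0(s+t)-h_0(s).
\]
The centered vectors $\bs X$ and $\bs Y$ satisfy
$\E[\bs X\bs Y^\tsp]=t\,\mathbb I_2\ne0$. They are therefore dependent, and
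$I(\bs X;\bs Y)>0$.
\end{proof}

Since $s$ and $t$ can be any positive numbers, this also shows that $h_0$ is
strictly increasing, which is the result of \cite[App.~C]{source}.

\subsection{Upper Bound}

The capacity \eqref{eq:capacity} satisfies
\begin{equation}
  C\ \le\ \tfrac12\log\det\bigl(u^2\Sigma+s\,\mathbb I_2\bigr)-h_0(s)-2.
  \label{eq:upper}
\end{equation}

\begin{proof}
For any admissible input, independence and \eqref{eq:cov} give
$\E[\bs Y\bs Y^\tsp]\preceq u^2\Sigma+s\,\mathbb I_2$. Insert
\eqref{eq:maxent} and \eqref{eq:entropy} into \eqref{eq:mi}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have reproved both capacity bounds of \cite{source} for the 3D VDFAP
channel, for all $u<0$, $\lambda>0$ and $\Sigma\succ0$. Every property of the
noise that the bounds require was derived from the identity \eqref{eq:key}.
Beyond calculus, the proof uses only the uniqueness theorem for CFs and the
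basic properties of entropy and mutual information recalled in
Section~\ref{sec:bounds}. The tail formula is particular to 3D, where the area
element $2\pi r\diff r$ cancels the factor $1/r$ in \eqref{eq:key}. This
cancellation explains why the entropy has a closed form in that dimension.

\appendix[The Bounds in the Original Parameters]

Substituting \eqref{eq:h0} and \eqref{eq:st} into \eqref{eq:lower} gives
\begin{align*}
  C&\ge2\log\Bigl(1+\frac{|u|\sigma_{\min}}{\lambda}\Bigr)
  -\log\Bigl(1+\frac{u^2\sigma_{\min}}{1+\lambda|u|}\Bigr)\\
  &\quad+g(\lambda|u|)-g\bigl(\lambda|u|+u^2\sigma_{\min}\bigr)\ >\ 0.
\end{align*}
In \eqref{eq:upper}, moving the term $-2\log s$ inside the determinant divides
the matrix by $s^2$, which gives
\begin{align*}
  C&\le\frac12\log\det\Bigl(\frac{1}{\lambda^2}\Sigma
  +\frac{1}{\lambda|u|}\mathbb I_2\Bigr)\\
  &\quad+\log(1+\lambda|u|)+g(\lambda|u|)-2.
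\end{align*}
With $g$ as in \eqref{eq:g}, these agree term by term with the bounds in
Sections IV-A and IV-B of \cite{source}.

\end{document}
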